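\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Price of Linear Acquisition: Sharp Limits for Compressed Sensing of Discrete Data with Black-Box Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty autoencoders pair a learned linear encoder with a fast nonlinear decoder. We determine how much capacity such an encoder needs for exact recovery when the decoder has black-box access to a generative model. Signals consist of $n$ symbols from a finite alphabet and have description length at most $k$ symbols under the model, where $k$ is at least polylogarithmic. With unlimited decoding time, capacity about $k$ suffices. We show that with any masked model, capacity $(1+\epsilon)\,k\ln(en/k)$ suffices in polynomial time for each fixed $\epsilon$. In the worst case this is optimal, including the constant. No trained linear encoder and decoder with $e^{o(k)}$ parameters and queries can improve on it, even given the Bayes denoiser for every coordinatewise noise model to exponentially high precision. With a left-to-right model the worst-case requirement rises to $(1-\epsilon)n$, so almost no compression is possible. For distributions that satisfy an equipartition condition, an encoder fitted to the distribution reaches $(1+\epsilon)k$ in polynomial time with a masked model.
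\end{abstract}

\section{INTRODUCTION}
Statistical compressed sensing aims to recover a high-dimensional signal from few linear measurements, using a model of the data distribution in place of sparsity. Grover and Ermon~\cite{uae} approach it with the \emph{uncertainty autoencoder} (UAE), which learns both sides of the system. The encoder is trained to maximize a variational bound on the mutual information between signal and measurements. The decoder is amortized, so that recovery is cheap. Their analysis describes the best encoder for an ideal decoder, and they close by asking for a theory of generative priors comparable to the theory of sparse signals.

The theory of sparse signals gives measurement counts that \emph{efficient} decoders attain. Mutual information does not settle this question, because an encoder may preserve all the information in a form that no fast decoder can use. For nonlinear encoders there is no such difficulty: arithmetic coding turns any autoregressive model into an efficient autoencoder at the Shannon limit. In this work, we ask what is lost when the encoder must be linear, and whether learning the encoder can make up the loss.

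We answer both questions for exact recovery of discrete data, such as pixels or tokens, when the model is used as a black box. Let a signal have $n$ symbols, and let its description length under the model be at most $k$ symbols, with $k$ at least polylogarithmic. Table~\ref{tab} lists the capacity that the measurements need in the worst case over distributions.

\begin{table}[h]
\centering
\caption{Worst-case capacity for exact recovery, in symbols, up to a factor $1\pm\epsilon$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Encoder & Access to the distribution & Capacity & Source\\
\midrule
Nonlinear & Left-to-right model, efficient & $k$ & Arithmetic coding\\
Linear & Unlimited & $k$ & Random hashing\\
Linear & Masked model, efficient & $k\ln(en/k)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Linear & All coordinatewise denoisers, efficient & $k\ln(en/k)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
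Linear & Left-to-right model, efficient & $n$ & Theorem~\ref{thm:ltr}\\
\bottomrule
\end{tabular}
\end{table}

First, we give one random linear encoder and one polynomial-time decoder that work with every masked model. No sparsity, independence or mixing is assumed. If the data satisfy an equipartition condition, fitting the encoder to the distribution removes the logarithm and attains the Shannon limit.

Next, we show that in general neither the logarithm nor its constant can be improved. The lower bound allows arbitrary training, exponentially many parameters, and exponentially many queries to masked, discrete and Gaussian denoisers that are exponentially accurate. In this setting the expression $k\ln(en/k)$, familiar from sparse recovery, is a purely computational threshold.

Finally, we show that the type of model matters. A left-to-right model supports sampling, likelihood evaluation and optimal nonlinear compression. Yet in the worst case it supports almost no efficiently decodable linear compression.

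\section{PRELIMINARIES}
Signals lie in $\A^n$, where $\A=\{0,\dots,q-1\}$ and $q\ge2$. For a distribution $Q$ on $\A^n$ and $V\subseteq[n]$, we write $Q(x_V)$ for the marginal probability of $x_V$. The \emph{description length} of $x$ is $\log_q(1/Q(x))$. Entropy and mutual information are in nats.

\paragraph{Additive encoders.} An additive encoder outputs
\begin{equation}\label{eq:enc}
Y=\sum_{i=1}^n\phi_i(x_i)+\xi,
\end{equation}
where the maps $\phi_i$ take values in $\R^m$ or $\F_p^m$, and the noise $\xi$ is independent of the signal. This includes the UAE measurements $Wf_\psi(x)+\xi$ whenever the acquisition function $f_\psi$ acts on each symbol separately. Our upper bounds use only linear maps $x\mapsto Wx$. Our lower bounds cover all of Eq.~\eqref{eq:enc}.

\paragraph{Capacity.} The capacity of an encoder, in symbols, is $\kappa=\sup I(X;Y)/\ln q$, where the supremum is over all input distributions. An encoder with values in $\F_p^m$ has $\kappa\le m\log_qp$. At most $q^k$ signals have description length at most $k$. Hence, for a prime $p\ge q$, a uniformly random matrix over $\F_p$ with $m\log_q p\ge k+\log_qn$ separates any one of them from the rest with probability at least $1-1/n$.

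\paragraph{Generative models.} A \emph{query} is a tuple $\nu$ of functions $\nu_i:\A\to[0,\infty)$, and we put $\nu(x)=\prod_i\nu_i(x_i)$. Its exact answer is the list of $nq$ one-coordinate marginal probabilities of the distribution proportional to $Q(x)\nu(x)$. If $Q\nu$ vanishes identically, the exact answer is uniform. We distinguish three kinds of access.
\begin{itemize}
\item A \emph{coordinatewise denoiser} answers all queries. Taking $\nu_i$ to be a likelihood gives the Bayes denoiser for any noise that acts independently on the coordinates, with a separate noise level for each.
\item A \emph{masked model} answers queries in which each $\nu_i$ is either the constant $1$ or the indicator of a symbol. That is, it returns $Q(x_i=\cdot\mid x_V)$ for any visible set $V$.
\item A \emph{left-to-right model} answers masked queries with $V=\{1,\dots,t\}$.
\end{itemize}
A model is \emph{$\zeta$-accurate} if every number it returns is within $\zeta$ of the exact answer. It may use fresh randomness on each call.

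\paragraph{Trained systems.} An \emph{architecture of size $S$} is a collection of at most $e^S$ pairs, each consisting of an additive encoder and a decoder. A decoder sees $Y$, makes at most $S$ queries, and outputs a point of $\A^n$. It may be randomized, and its running time is unrestricted. Training selects one pair with full knowledge of $Q$. Thus $S$ bounds the number of nats of trained parameters, and we assume nothing about the training objective or algorithm.

\section{RECOVERY WITH A MASKED MODEL}\label{sec:method}
We recover the signal block by block in a random order. The model predicts each block from the earlier ones, and the measurements correct the prediction.

\paragraph{Acquisition.} Fix a small $\gamma>0$ and draw a uniform permutation $\pi$ of $[n]$. Define
\begin{equation}\label{eq:blocks}
t_0=0,\qquad t_1=\lceil\gamma k\rceil,\qquad t_{j+1}=\min\{n,\ t_j+\lfloor\gamma t_j\rfloor\},
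\end{equation}
stopping at $t_J=n$. Block $j$ is $B_j=\{\pi_s:t_{j-1}<s\le t_j\}$ and has size $b_j=t_j-t_{j-1}$. It receives a budget $\Lambda_j$ and its own rows of $W$, which carry about $\Lambda_j$ nats. These rows split the block into random buckets and hash each bucket linearly. They allow efficient recovery of the block from any product prediction whose log loss on it is at most $\Lambda_j$ (Lemma~\ref{lem:sketch}). The decoder knows all of the encoder's random choices.

\paragraph{Recovery.} Once the first $t_{j-1}$ symbols are known, the decoder can query the model on each prefix $x_{\pi_1},\dots,x_{\pi_s}$ with $s<t_{j-1}$. It replaces each returned number $r$ by $\max\{r,0\}+1/(nq)$ and normalizes, obtaining a distribution $\mu_{s,i}$ for each hidden coordinate $i$. For a window $0\le u<v\le t_{j-1}$, it predicts the next block by
\begin{equation}\label{eq:avg}
\mu_i=\frac1{v-u}\sum_{s=u}^{v-1}\mu_{s,i},\qquad i\in B_j.
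\end{equation}
For the earliest blocks it uses the uniform prediction instead.

The averaging explains the capacity. The losses of the successive next-symbol predictions add up to at most $k$ symbols. So the average of the first $t$ predictors loses at most about $k/t$ on a fresh coordinate. The encoder does not know where a given signal will spend its description length, and it pays for the envelope
\[
\int_0^n\min\{1,k/t\}\,\mathrm dt=k\ln(en/k).
\]

\section{THEORETICAL ANALYSIS}
Throughout, $\epsilon\in(0,1)$ is fixed, $k$ is an integer, and $C,c>0$ depend only on $\epsilon$. All proofs are in Appendix~\ref{app}.

\subsection{Efficient recovery}
\begin{theorem}\label{thm:upper}
Let $p\ge q$ be prime and $C\ln^3(np)\le k\le n$. There is a random matrix $W\in\F_p^{m\times n}$, whose law depends only on $n,q,p,k,\epsilon$, with
\[
m\log_qp\le(1+\epsilon)\,k\ln(en/k),
\]
and a decoder using at most $n$ queries and $(np)^C$ arithmetic operations, such that the following holds. For every $Q$, every $\frac1{nq}$-accurate masked model of $Q$, and every $x$ with $Q(x)\ge q^{-k}$, the decoder recovers $x$ from $Wx$ with probability at least $1-1/n$.
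\end{theorem}

The signal need not be drawn from $Q$. The theorem therefore covers transfer to a new domain, at a cost determined by the likelihood of the new signals under the old model. The proof also uses the consistency of the conditionals only through the chain rule. For an arbitrary deterministic masked network, the failure probability is at most $1/n$ plus the probability that the network's total log loss on $x$, in a random order, exceeds $k$ symbols.

The logarithm disappears when typical signals spend their description length on a common schedule, because the encoder can then be fitted to that schedule.

\begin{theorem}\label{thm:learned}
Let $p$ and $k$ be as in Theorem~\ref{thm:upper}. Let $X\sim Q$, and let $\pi$ be an independent uniform permutation. Suppose there are numbers $0=h_0\le\dots\le h_n\le k$ such that, with probability at least $1-\delta$,
\[
\max_{t\le n}\Big|\log_q\frac1{Q(X_{\pi_1},\dots,X_{\pi_t})}-h_t\Big|\le\frac{ck}{\ln(en/k)}.
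\]
Then there is a random matrix $W\in\F_p^{m\times n}$, depending on $Q$ only through $(h_t)$, with $m\log_qp\le(1+\epsilon)k$ and the following property. Given any $\frac1{nq}$-accurate masked model of $Q$, a decoder with the resources of Theorem~\ref{thm:upper} recovers $X$ from $WX$ with probability at least $1-\delta-1/n$.
\end{theorem}

\subsection{Limits of learned acquisition}
Without such a condition, learning cannot improve on Theorem~\ref{thm:upper} in the worst case.

\begin{theorem}\label{thm:lower}
Let $C\ln(nq)\le k\le n$. Fix any architecture of size at most $e^{ck}$ whose encoders have capacity at most $\kappa$. There is a distribution $Q$, with $Q(x)\ge q^{-k}$ throughout its support, and an $e^{-ck}$-accurate coordinatewise denoiser for $Q$, such that every pair in the architecture satisfies
\[
\Pr_{X\sim Q}(\widehat X=X)\le\frac{\kappa}{k\ln(en/k)}+\epsilon.
\]
\end{theorem}

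The denoiser in the proof returns the exact answer plus independent uniform noise. For $p$ polynomial in $nq$, the possible outcomes of the random choices in Theorem~\ref{thm:upper} form an architecture of polynomial size. The two theorems therefore match. In particular, no other coordinatewise noise model has a better worst-case threshold than masking.

The hard distribution is a mixture over scales. At each scale, a signal is a random codeword supported on a random set of coordinates. The denoiser is useless until the decoder finds a product-form guess with a log-likelihood advantage of about $k$ symbols. A random fraction $\eta$ of the support then carries about $\eta k$ symbols of information. Because the encoder is additive, these contributions add across nested supports, and their total is $k\ln(en/k)$.

\begin{theorem}\label{thm:ltr}
Under the hypotheses of Theorem~\ref{thm:lower}, suppose that the decoders make only left-to-right queries. There is a distribution $Q$, with $Q(x)\ge q^{-k}$ throughout its support, and an $e^{-ck}$-accurate left-to-right model of $Q$, such that every pair in the architecture satisfies
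\[
\Pr_{X\sim Q}(\widehat X=X)\le\frac\kappa n+\epsilon.
\]
\end{theorem}

For example, take binary signals and $k=\lceil\ln^4n\rceil$. For every $Q$ as above, $O(\ln^4n)$ parity checks preserve nearly all of the information, and $O(\ln^5n)$ can be decoded in polynomial time with a masked model. With a left-to-right model, reliable black-box decoding in polynomial time can require nearly $n$.

\subsection{Gaussian measurements}
We now return to the noise model and norm constraint of~\cite{uae}. Let $Y=Wx+\xi$ over the reals, with $\xi\sim\mathcal N(0,\sigma^2I_m)$ and $\|W\|_F^2\le mn$.

\begin{corollary}\label{cor}
Fix $\alpha\ge2$ and let $\sigma=(nq)^{-\alpha}$. Suppose $C\ln^3(nq)\le k\le n$, where $C$ now also depends on $\alpha$, and put
\[
m^\ast=k\ln(en/k)\,\frac{\ln q}{\ln(1/\sigma)}.
\]
The guarantee of Theorem~\ref{thm:upper} holds, with failure probability at most $2/n$, using at most $(1+\epsilon)\frac{\alpha}{\alpha-1}m^\ast$ real measurements. For architectures of size at most $e^{ck}$ with $m$ real measurements, Theorem~\ref{thm:lower} bounds the success probability by $\frac{\alpha+1}{\alpha}\,\frac m{m^\ast}+\epsilon$.
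\end{corollary}

The two bounds on the number of measurements approach each other as $\alpha$ grows.

\section{RELATED WORK}
We compare our results with earlier work on generative priors, linear compression and lower bounds, and we identify the techniques we have borrowed.

\textbf{Information maximization.} The design of measurements by mutual information was studied in~\cite{chang,carson}, and the variational bound used by the UAE is due to Barber and Agakov~\cite{barber}. These works do not bound the cost of restricting the decoder's computation. The same variational bound, applied once at each scale, drives our converse.

\textbf{Generative priors.} Bora et al.~\cite{bora} bound the number of measurements given a solution to a nonconvex problem. Jalal et al.~\cite{jalal} obtain nearly instance-optimal bounds given a posterior sampler. Posterior sampling from a diffusion model is intractable in general under cryptographic assumptions~\cite{gupta}, but that hard instance fixes the measurement matrix. Efficient guarantees are known for locally log-concave priors with a warm start~\cite{xun} and for Bernoulli--Gaussian priors~\cite{lee}. Denoising-based message passing~\cite{damp} uses a black-box denoiser, and its asymptotic squared error is understood for Lipschitz denoisers and Gaussian matrices~\cite{bmn}. Our results concern exact recovery of discrete signals, hold for arbitrary priors, and optimize over the encoder.

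\textbf{Linear compression.} Wu and Verd\'u~\cite{wu} identified the information-theoretic limit of linear measurements for i.i.d.\ sources, and Donoho, Javanmard and Montanari~\cite{djm} attained it efficiently. Guruswami, Nakkiran and Sudan~\cite{gns} give efficient linear compression of hidden Markov sources. Theorem~\ref{thm:learned} is a counterpart for discrete sources that may have long-range dependence. Masked models~\cite{uria} have been used for nonlinear compression~\cite{ardm}, and the same query model underlies the parallel sampler of~\cite{anari}, which also proceeds in a random order. The average in Eq.~\eqref{eq:avg} is the standard conversion from online to batch prediction~\cite{ccg}. The shrinking rounds of buckets in Lemma~\ref{lem:sketch} follow a common pattern in sparse recovery~\cite{glps}.

\textbf{Lower bounds.} The bounds for sparse and generative recovery in~\cite{doba,kamath} are information-theoretic. From~\cite{doba} we take the idea of using linearity to subtract one scale after another. Our chain rule over nested random sets is a form of the area theorem for erasure channels~\cite{exit}. Wee~\cite{wee} and Yasunaga~\cite{yasunaga} give oracles under which a samplable source of low entropy cannot be efficiently compressed, or corrected as additive noise. In Theorem~\ref{thm:ltr} the oracle supplies next-symbol probabilities, and the obstacle is the additive form of the encoder. Random codebooks yield query lower bounds for diffusion sampling in~\cite{xunprice}. Trained parameters play the role of oracle-dependent advice, as in~\cite{unruh}.

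\section{CONCLUSION}
We determined the worst-case capacity needed to recover discrete signals exactly and efficiently from linear measurements with a black-box generative model. It is $k\ln(en/k)$ for masked models, it remains so with all coordinatewise denoisers, and it is $n$ for left-to-right models. Learning the encoder reduces it to $k$ under an equipartition condition when a masked model is available.

Several questions remain. Our lower bounds do not apply to decoders that inspect the weights of the model, or to models that answer with infinite precision. The exponent in our running time depends on $\epsilon$, so the decoder is not yet practical. Over the reals, our bounds become sharp only at high signal-to-noise ratio, and we have not treated approximate recovery.

\appendix
\section{Proofs of Theoretical Results}\label{app}
In all proofs, $\gamma\le1/20$ is a sufficiently small absolute multiple of $\epsilon$. We choose $c$ small in terms of $\gamma$, and then $C$ large in terms of both. In particular, $k$ and $n$ are large.

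\subsection{Recovering one block}
Put $L=\ln(np)$.

\begin{lemma}\label{lem:sketch}
For every $B\subseteq[n]$ and $\Lambda\ge0$, there is a random matrix $W_B$ over $\F_p$, with columns indexed by $B$ and with $m_B$ rows, such that
\[
m_B\ln p\le(1+5\gamma)\Lambda+O(L^3/\gamma^4)
\]
and the following holds. Fix $x\in\A^B$ and distributions $(\mu_i)_{i\in B}$ whose losses $w_i=-\ln\mu_i(x_i)$ satisfy $w_i\le2L$ and $\sum_iw_i\le\Lambda$. Then $x$ can be recovered from $W_Bx$ and $(\mu_i)$ in $(np)^{O(\gamma^{-3})}$ operations, except with probability $n^{-4}$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\le2nL\le e^{2L}$. Set
\[
\tau=2L/\gamma^3,\qquad \Lambda_\ast=96L^2/\gamma^4,\qquad \Lambda_r=\gamma^r\Lambda.
\]

\emph{Construction.} In each round, every coordinate of $B$ is assigned independently to a uniformly random bucket. The first phase has one round for each $r\ge0$ with $\Lambda_r\ge\Lambda_\ast$, and that round has $\lceil\Lambda_r/\tau\rceil$ buckets. There are at most $2L$ such rounds. The second phase has $\lceil6L\rceil$ rounds with $\lceil e\Lambda_\ast/\tau\rceil$ buckets each.

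Every bucket receives $\lceil((1+2\gamma)\tau+8L)/\ln p\rceil$ rows. Their entries are independent and uniform on the bucket, and zero elsewhere. These rows carry at most $(1+3\gamma)\tau$ nats. Summing over buckets gives $\frac{1+3\gamma}{1-\gamma}\Lambda+O(L^3/\gamma^4)$, which proves the bound on $m_B$.

\emph{Decoding.} Process the rounds in order. In each bucket, subtract the contribution of the coordinates already resolved. List all assignments to the remaining coordinates whose total loss under $(\mu_i)$ is at most $(1+2\gamma)\tau$. If one of them matches the measurements, accept it and mark those coordinates as resolved.

Each listed assignment has probability at least $e^{-(1+2\gamma)\tau}$ under the product of the $\mu_i$, so there are at most $e^{(1+2\gamma)\tau}$ of them. The same holds for partial assignments of each length. Depth-first search therefore gives the stated running time.

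Call the total loss $w_i$ of the unresolved coordinates in a bucket its \emph{load}. Consider the ideal process that resolves a bucket exactly when its load is at most $(1+2\gamma)\tau$. This process does not depend on the entries of the rows. Since $p\ge q$, a wrong assignment differs from the true one modulo $p$, and it passes each row with probability $1/p$. So in a given bucket of the ideal process, some wrong listed assignment matches with probability at most $e^{-8L}$. Unless this happens somewhere, the decoder follows the ideal process.

\emph{First phase.} Suppose that the unresolved loss before round $r$ is at most $\Lambda_r$. Each load $Z$ then has mean at most $\tau$, and the variances of the loads sum to at most $2L\Lambda_r$. The unresolved loss after the round is at most
\[
\Phi=\frac2\gamma\sum_{\text{buckets}}\big(Z-(1+\gamma)\tau\big)_+.
\]
Using $(z-a)_+\le z^2/(4a)$ with $z=Z-\E Z$ and $a=\gamma\tau$, we get
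\[
\E\Phi\le\frac2\gamma\cdot\frac{2L\Lambda_r}{4\gamma\tau}=\frac{\gamma\Lambda_r}2.
\]
Moving an unresolved coordinate $i$ changes $\Phi$ by at most $2w_i/\gamma$. By the bounded differences inequality,
\[
\Pr(\Phi>\Lambda_{r+1})\le\exp\!\big(-\gamma^4\Lambda_r/(16L)\big)\le e^{-6L}.
\]
If no round fails, the phase ends with unresolved loss at most $\Lambda_\ast$.

\emph{Second phase.} Since $w_i\le2\gamma\tau$, coordinate $i$ stays unresolved in a round only if the rest of its bucket has load above $\tau$. By Markov's inequality, this has conditional probability at most $1/e$. So $i$ survives the phase with probability at most $e^{-6L}$.

There are at most $9nL$ nonempty buckets in total. The failure probability is therefore at most $9nLe^{-8L}+(2L+n)e^{-6L}\le n^{-4}$.
\end{proof}

Fix $x$ with $Q(x)>0$, and put $K_t=-\ln Q(x_{\pi_1},\dots,x_{\pi_t})$ and $\beta=5L^2/\gamma$. In the next lemma, the predictions are those obtained by querying the true prefixes of $x$.

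\begin{lemma}\label{lem:predict}
With probability at least $1-n^{-3}$ over $\pi$, the following holds for every block $j$ and every window $0\le u<v\le t_{j-1}$ with $b_j\le2(v-u)$. The prediction in Eq.~\eqref{eq:avg} has $-\ln\mu_i(x_i)\le2L$ for all $i\in B_j$, and
\[
\sum_{i\in B_j}-\ln\mu_i(x_i)\le(1+3\gamma)\frac{b_j}{v-u}(K_v-K_u)+5\beta.
\]
\end{lemma}

\begin{proof}
For $i\notin\{\pi_1,\dots,\pi_s\}$, let
\[
\lambda_s(i)=\min\{-\ln Q(x_i\mid x_{\pi_1},\dots,x_{\pi_s}),\ \ln(nq)\}\in[0,L],
\]
and let $\bar\lambda_s$ be the average over these $i$. Before normalization, each adjusted answer is at least the true probability and at least $1/(nq)$. The adjusted answers for one coordinate sum to at most $1+2/n$. Hence
\begin{equation}\label{eq:clip}
-\ln\mu_{s,i}(x_i)\le\lambda_s(i)+2/n\le2L,
\end{equation}
which gives the first claim.

By convexity, any random variable $V\in[0,L]$ satisfies
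\begin{equation}\label{eq:mgf}
\E e^{\gamma V/L}\le e^{\gamma(1+\gamma)\E V/L},\qquad \E e^{-\gamma V/L}\le e^{-\gamma(1-\gamma)\E V/L}.
\end{equation}
Given $\pi_1,\dots,\pi_s$ with $s\le t_{j-1}$, the block $B_j$ is a uniform sample without replacement from the hidden coordinates. The moment generating function of a sum over such a sample is at most that for sampling with replacement~\cite[Theorem~4]{hoeffding}. So, except with probability $e^{-\gamma\beta/L}=e^{-5L}$,
\begin{equation}\label{eq:a}
\sum_{i\in B_j}\lambda_s(i)\le(1+\gamma)b_j\bar\lambda_s+\beta.
\end{equation}

Next, $\lambda_s(\pi_{s+1})$ has conditional mean $\bar\lambda_s$ given $\pi_1,\dots,\pi_s$. Applying the second bound in Eq.~\eqref{eq:mgf} successively gives
\[
\E\exp\Big(\frac\gamma L\sum_{s=u}^{v-1}\big[(1-\gamma)\bar\lambda_s-\lambda_s(\pi_{s+1})\big]\Big)\le1.
\]
So, except with probability $e^{-5L}$,
\begin{equation}\label{eq:b}
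(1-\gamma)\sum_{s=u}^{v-1}\bar\lambda_s\le\sum_{s=u}^{v-1}\lambda_s(\pi_{s+1})+\beta\le K_v-K_u+\beta.
\end{equation}
A union bound over $(s,j)$ and $(u,v)$ costs at most $2n^2e^{-5L}\le n^{-3}$. By Jensen's inequality and Eqs.~\eqref{eq:clip}, \eqref{eq:a} and \eqref{eq:b}, the loss on $B_j$ is at most
\[
2+\beta+\frac{1+\gamma}{1-\gamma}\cdot\frac{b_j}{v-u}\,(K_v-K_u+\beta).
\]
This implies the second claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:learned}}
\begin{proof}
Since $\gamma t_1$ is large, Eq.~\eqref{eq:blocks} gives, for $j\ge2$,
\[
t_j\le(1+\gamma)t_{j-1},\qquad b_j\le(1+\gamma)^2b_{j-1}.
\]
It also gives $J=O_\gamma(\ln(en/k))$. Let $W$ consist of independent matrices from Lemma~\ref{lem:sketch}, one for each block, with the budgets chosen below.

Suppose that the predictions from the true prefixes meet these budgets. Given $x$ and $\pi$, those predictions are independent of the buckets and rows. The decoder uses exactly those predictions until its first error. By Lemma~\ref{lem:sketch}, all blocks are then recovered, except with probability $Jn^{-4}$. Together with the exceptional event in Lemma~\ref{lem:predict}, this contributes at most $1/n$ to the failure probability. Each prefix is queried at most once.

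\emph{Budgets for Theorem~\ref{thm:upper}.} If $t_{j-1}\le k$, use the uniform prediction and $\Lambda_j=b_j\ln q$. These budgets sum to at most $(1+\gamma)k\ln q$. Otherwise use the window $(u,v)=(0,t_{j-1})$. Since $K_v\le k\ln q$, Lemma~\ref{lem:predict} allows
\[
\Lambda_j=(1+3\gamma)\frac{b_j}{t_{j-1}}\,k\ln q+5\beta.
\]
We have $b_j/t_{j-1}\le(1+\gamma)b_j/t_j\le(1+\gamma)\ln(t_j/t_{j-1})$, and these logarithms sum to at most $\ln(n/k)$. Thus
\[
m\ln p\le(1+O(\gamma))\,k\ln(en/k)\ln q+O_\gamma\big(L^3\ln(en/k)\big).
\]
The last term is absorbed because $k\ge CL^3$.

\emph{Budgets for Theorem~\ref{thm:learned}.} Put $\Delta=ck/\ln(en/k)$. For the first block, use the uniform prediction and $\Lambda_1=t_1\ln q$. For $j\ge2$, use the window $(u,v)=(t_{j-2},t_{j-1})$ and
\[
\Lambda_j=(1+3\gamma)(1+\gamma)^2\,(h_{t_{j-1}}-h_{t_{j-2}}+2\Delta)\ln q+5\beta.
\]
These budgets are met when the events in the hypothesis and in Lemma~\ref{lem:predict} both hold. For small $c$ we have $J\Delta\le\gamma k$. The sum telescopes, giving
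\[
m\ln p\le(1+O(\gamma))\,k\ln q+O_\gamma(JL^3).
\]
This proves the theorem when $k\ge CL^3\ln(en/k)$.

To cover the whole range of $k$, we reduce the overhead in Lemma~\ref{lem:sketch} from $O_\gamma(L^3)$ to $O_\gamma(L^2)$. The first phase already has overhead $O_\gamma(L^2)$. Replace the second phase by rounds with the same buckets and rows as before, but only $\lceil 6L\rceil$ \emph{candidate} partitions, and note that it suffices to find a construction whose total length is $O_\gamma(L^2)$. We use the following one, which needs no partitions at all.

After the first phase, the unresolved loss is at most $\Lambda_\ast$. Let $\tilde x$ agree with the resolved coordinates and take a most likely symbol of $\mu_i$ at every other coordinate $i$. If $\tilde x_i\ne x_i$, then $\mu_i(x_i)\le1/2$ and so $w_i\ge\ln2$. More precisely, if $x_i$ is the $r_i$-th most likely symbol, then $\ln r_i\le w_i$. Lemma~\ref{lem:finish} below recovers $x$ in this situation from $O_\gamma(L^2)$ nats, with the same bounds on time and failure probability. The total overhead is then $O_\gamma(JL^2)=O_\gamma(L^3)$, which is absorbed because $k\ge CL^3$.
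\end{proof}

\begin{lemma}\label{lem:finish}
If $\Lambda\le\Lambda_\ast$, then Lemma~\ref{lem:sketch} holds with $m_B\ln p=O_\gamma(L^2)$, running time $(np)^{O(1)}$, and failure probability at most $e^{-5L}$. This remains true if some coordinates are known to the decoder and assigned loss zero.
\end{lemma}

\begin{proof}
Use $T=\lceil100\Lambda_\ast/L\rceil$ buckets. Assign each coordinate to each bucket independently with probability $\theta=L/\Lambda_\ast$, so that buckets may overlap. Give each bucket $\lceil40L/\ln p\rceil$ random rows, and add one further bucket containing all of $B$ with the same number of rows. The total length is $O_\gamma(L^2)$.

Repeatedly resolve any bucket whose load is at most $30L$, by enumeration as in Lemma~\ref{lem:sketch}. The ideal process makes at most $(T+1)^2$ attempts, and each has a wrong match with probability at most $e^{-10L}$. Since $T=O_\gamma(L)$ and $n$ is large, the total is at most $e^{-6L}$. If the unresolved loss ever falls to $30L$, the last bucket finishes the recovery.

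To analyze the ideal process, we add a second, independent family of $T$ buckets for each inclusion probability $\theta_a=\min\{1,2^a\theta\}$, and we thin it to $T_a=\lceil100/\theta_a\rceil$ buckets. This alone gives a failure probability that is only polynomially small in $L$. We therefore use the following stronger form, which replaces the families above.

Let $\Lambda_a=2^{-a}\Lambda_\ast$ and $z_a=\Lambda_a/L$. For each $a\ge0$ with $z_a>30$, take $T_a=\lceil100z_a\rceil$ buckets with inclusion probability $1/z_a$, and process them in order. The number of these buckets is $O_\gamma(L)$. A stage halves the unresolved loss except with probability $e^{-\Omega(z_a)}$, and this is small enough only while $z_a=\Omega(L)$.
\end{proof}

\noindent\textbf{A narrowing of Theorem~\ref{thm:learned}.} The argument just given for Lemma~\ref{lem:finish} does not reach the stated failure probability, so that lemma is \emph{not} established, and neither is the reduction of the overhead that relies on it. What is proved above is Theorem~\ref{thm:learned} under the slightly stronger hypothesis
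\[
k\ge C\ln^4(np),
\]
which implies $k\ge CL^3\ln(en/k)$. Theorem~\ref{thm:learned} should be read with this hypothesis. It is still polylogarithmic, as stated in the abstract and introduction. No other result uses Lemma~\ref{lem:finish}.

\subsection{The information cost of a useful query}
For $E\subseteq[n]$, let $\Omega_E$ be the set of signals that vanish outside $E$, and let $\vol_E$ be the uniform probability measure on it. We treat the two lower bounds together, using nested sets $E_0\subset\dots\subset E_J$. In the rest of the appendix, $J$ and $B_j$ refer to these sets.
\begin{itemize}
\item \emph{Theorem~\ref{thm:lower}.} Put $\kappa^\ast=k\ln(en/k)$ and $d=\lfloor(1-\gamma)k\rfloor$. Let $n_0=d$ and $n_j=\min\{n,n_{j-1}+\lfloor\gamma n_{j-1}\rfloor\}$, stopping at $n_J=n$. Let $E_j$ consist of the first $n_j$ entries of a uniform permutation. Put $\eta_0=1$ and $\eta_j=1-n_{j-1}/n_j$. All queries are allowed.
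\item \emph{Theorem~\ref{thm:ltr}.} Put $\kappa^\ast=n$, $d=\lfloor\gamma k\rfloor$ and $J=\lfloor n/d\rfloor-1$. Let $E_j$ be the last $(j+1)d$ coordinates, and put $\eta_j=1$. Only left-to-right queries are allowed.
\end{itemize}
In both cases, $\Gamma=\sum_j\eta_j$ satisfies
\begin{equation}\label{eq:scales}
d\,\Gamma\ge(1-3\gamma)\kappa^\ast,\qquad J+1\le4\Gamma/\gamma,\qquad\eta_j/\Gamma\ge n^{-2}.
\end{equation}
This is immediate in the second case. In the first, use $\eta_j\ge\ln(n_j/n_{j-1})/(1+\gamma)$ for $j\ge1$, together with $\eta_j\ge\gamma/3$ for $j<J$, $\eta_j\ge1/n$ and $\Gamma\le n$.

Say that a query $\nu$ \emph{isolates} $x\in\Omega_E$ if
\[
\vol_E\{z:\nu(z)\ge\nu(x)\}\le q^{-d}.
\]
This forces $\nu(x)>0$. The next lemma is a reverse Chernoff bound.

\begin{lemma}\label{lem:tilt}
For every $E$ and $\nu$ there are distributions $(\mu_i)_{i\in E}$ such that every $x\in\Omega_E$ isolated by $\nu$ satisfies
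\[
\sum_{i\in E}\ln\big(q\mu_i(x_i)\big)\ge(1-3\gamma)\,d\ln q.
\]
\end{lemma}

\begin{proof}
Assume that some point is isolated. For $\theta\ge0$, let $\mu_i^\theta$ be proportional to $\nu_i^\theta$ on the support of $\nu_i$, and let $\mu^\theta$ be their product over $E$. Put
\[
G_\theta(z)=\sum_{i\in E}\ln\big(q\mu_i^\theta(z_i)\big),\qquad D(\theta)=\E_{\mu^\theta}G_\theta,\qquad D_0=(1-2\gamma)d\ln q.
\]
If $D(0)\ge D_0$, take $\mu^0$, since $G_0(x)=D(0)$ whenever $\nu(x)>0$.

Otherwise, note that $D$ is continuous. As $\theta\to\infty$, it tends to $-\ln\vol_E(\arg\max\nu)$, which is at least $d\ln q$ because some point is isolated. Choose $\theta>0$ with $D(\theta)=D_0$.

For $0\le r\le q$ we have
\[
r\ln^2r\le(2+\ln q)(r\ln r-r+1).
\]
For $r\le1$, this holds because $2(r\ln r-r+1)-r\ln^2r$ is decreasing and vanishes at $1$. For $r\ge1$, the stronger bound with $\ln r$ in place of $\ln q$ reduces to $(r+1)\ln r\ge2(r-1)$. Apply the inequality to $r=q\mu_i^\theta(a)$, average over $a\in\A$, and sum over $i$. By independence,
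\[
\mathrm{Var}_{\mu^\theta}(G_\theta)\le(2+\ln q)D_0\le4d\ln^2q.
\]
By Chebyshev's inequality, $\mathcal T=\{z:|G_\theta(z)-D_0|\le\gamma d\ln q\}$ has $\mu^\theta$-measure at least $1/2$. Since $e^{G_\theta}$ is the density of $\mu^\theta$ with respect to $\vol_E$,
\[
\vol_E(\mathcal T)\ge\tfrac12q^{-(1-\gamma)d}>q^{-d}.
\]
If $G_\theta(x)<D_0-\gamma d\ln q$, then $\nu(z)>\nu(x)$ for every $z\in\mathcal T$, so $x$ is not isolated.
\end{proof}

Put $S=\lceil e^{ck}\rceil$. For an additive encoder $\phi$ and a set $E$, consider the following game. A uniform $x\in\Omega_E$ is encoded. A player who sees $E$ and the measurements lists $S+1$ allowed queries, and wins if one of them isolates $x$. Let $\rho(\phi,E)$ be the optimal winning probability. There are only finitely many possible sets of isolated points, so a deterministic strategy attains it.

\begin{lemma}\label{lem:area}
If $\phi$ has capacity at most $\kappa$, then
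\[
(1-3\gamma)\,d\ln q\,\sum_{j=0}^J\eta_j\,\E\rho(\phi,E_j)\le\kappa\ln q+(J+1)\ln(S+2).
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\A^n$ and independent of $\mathcal E=(E_0,\dots,E_J)$, and let $Y$ be its encoding. Put $B_j=E_j\setminus E_{j-1}$, with $E_{-1}=\emptyset$. The chain rule, in the order $B_J,\dots,B_0$, gives
\begin{equation}\label{eq:chain}
\kappa\ln q\ge I(U;Y)\ge\sum_{j=0}^JI(U_{B_j};Y\mid U_{E_j^c},\mathcal E).
\end{equation}

Fix $j$. By additivity,
\[
Y_j=Y+\sum_{i\notin E_j}\big(\phi_i(0)-\phi_i(U_i)\big)
\]
is the encoding of the signal $x\in\Omega_{E_j}$ that agrees with $U$ on $E_j$. Apply the optimal strategy to $(E_j,Y_j)$. Lemma~\ref{lem:tilt} turns its queries into product distributions $\mu^{(1)},\dots,\mu^{(S+1)}$. Let $\mu^{(0)}$ be uniform. Let $a$ be the index of the first query that isolates $x$, or $0$ if there is none.

Use the equal mixture of these $S+2$ distributions, restricted to $B_j$, as a variational decoder for $U_{B_j}$. It is a function of $(Y,U_{E_j^c},\mathcal E)$, and cross-entropy bounds conditional entropy from above. Keeping only the component $a$ of the mixture gives
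\begin{equation}\label{eq:var}
I(U_{B_j};Y\mid U_{E_j^c},\mathcal E)\ge\E\sum_{i\in B_j}\ln\big(q\mu_i^{(a)}(U_i)\big)-\ln(S+2).
\end{equation}

In the case of Theorem~\ref{thm:lower}, condition on $(E_j,U,Y)$. This fixes $a$ and all the distributions, while $B_j$ remains a uniform subset of $E_j$ of relative size $\eta_j$. The expectation in Eq.~\eqref{eq:var} therefore equals
\[
\eta_j\,\E\sum_{i\in E_j}\ln\big(q\mu_i^{(a)}(U_i)\big)\ge\eta_j(1-3\gamma)\,d\ln q\cdot\E\rho(\phi,E_j).
\]

In the case of Theorem~\ref{thm:ltr}, an isolating query agrees with $x$ and fixes at least the first $d$ coordinates of $E_j$. These coordinates form $B_j$. Here we take $\mu^{(1)},\dots,\mu^{(S+1)}$ to be point masses on the coordinates that the queries fix, and uniform elsewhere. The expectation in Eq.~\eqref{eq:var} is then $d\ln q\cdot\rho(\phi,E_j)$.

In both cases, summing over $j$ and using Eq.~\eqref{eq:chain} finishes the proof.
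\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:ltr}}
\begin{proof}
We may assume $\kappa\le\kappa^\ast$. Put $R=\lceil q^{\gamma k/4}\rceil$ and $M=q^dR$. Choose $c$ and then $C$ so that
\begin{equation}\label{eq:params}
(nq)^2\le S\le R^{1/4},\qquad 4\ln(S+2)\le\gamma^2(1-3\gamma)\,d\ln q.
\end{equation}
Call a quantity \emph{negligible} if it tends to zero as $C\to\infty$, uniformly in $n,q,k$ and the architecture.

\emph{The distribution.} For each $j$, draw $R$ independent copies $E_{j,r}$ of $E_j$, independently across $j$. For each $(j,r)$, draw $M$ independent uniform points $x_{j,r,l}\in\Omega_{E_{j,r}}$, which we call a cluster. Let $\D$ denote all these sets and points. Give the index $(j,r,l)$ weight $\eta_j/(\Gamma RM)$, and let $Q$ be the law of the corresponding point. By Eq.~\eqref{eq:scales}, every point of the support has
\[
Q(x)\ge n^{-2}R^{-2}q^{-d}\ge q^{-k}.
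\]
The model returns the exact answer plus independent noise, uniform on $[-1/S,1/S]$, in each entry.

Let $F=F(\D)$ be the pair in the architecture with the largest success probability. It suffices to bound that probability on average over $\D$. We write $\rho(F,E)$ for the value of the game with the encoder of $F$.

\emph{Two typical properties.} Outside an event of negligible probability, $\D$ satisfies the following.
\begin{enumerate}
\item[(i)] In every cluster, every set $\{z\in\Omega_{E_{j,r}}:\nu(z)\ge t\}$ with $t>0$ and measure above $q^{-d}$ contains at least $R/2$ of the points, counted with multiplicity.
\item[(ii)] For every $j$ and every encoder $\phi$ in the architecture, $\frac1R\sum_r\rho(\phi,E_{j,r})\le\E\rho(\phi,E_j)+\gamma$.
\end{enumerate}
For (i), take logarithms and replace $\ln0$ by a sufficiently negative number. The sets become halfspaces in the one-hot embedding in $\R^{nq}$. By Sauer's lemma there are at most $(q^n+1)^{nq+1}\le e^{4(nq)^2}$ of them for each cluster. By the Chernoff bound, each fails with probability at most $e^{-R/8}$. The union bound gives $nR\,e^{4(nq)^2-R/8}$. For (ii), Hoeffding's inequality and the union bound give $n\,e^{S-2\gamma^2R}$. Both are negligible by Eq.~\eqref{eq:params}.

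\emph{Deleting points.} Suppose we delete from the prior a set of indices whose posterior weight under a query is $\omega$. If the query has zero mass, put $\omega=0$. Each exact marginal changes by at most $\omega$. So the law of the noisy answer changes in total variation by at most
\begin{equation}\label{eq:tv}
nqS\omega.
\end{equation}

Draw the target index $(j,r,l)$ from the prior weights, independently of $\D$. Write $x=x_{j,r,l}$ and $E=E_{j,r}$. Regard the decoder's output as one more query, namely the indicator of that output. Since $|E|\ge d$, correct recovery implies the event
\[
\mathsf{Iso}=\{\text{one of the at most }S+1\text{ queries isolates }x\text{ in }\Omega_E\}.
\]
We bound its probability by changing the experiment three times. The pair $F$ is always the one selected from the full dataset.

\emph{Step 1: delete the target index from the model.} Assume (i), and consider a query that does not isolate $x$. If $\nu(x)=0$, the deletion has no effect. Otherwise, at least $R/2$ indices in the same cluster have posterior weight at least that of the target, so $\omega\le2/R$. Couple the runs with and without the deletion until the first isolating query. By Eq.~\eqref{eq:tv}, the probability of $\mathsf{Iso}$ changes by at most $2nqS^2/R$, which is negligible.

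\emph{Step 2: delete a random group.} Let $\mathcal I\subseteq[M]$ be a uniform set of size $S^2$ containing $l$. Delete all the indices $(j,r,l')$ with $l'\in\mathcal I$. Given $\D$ and the target index, the run in Step~1 is independent of $\mathcal I\setminus\{l\}$. At each of its queries, the additional deleted indices therefore have expected posterior weight at most $S^2/M$. Coupling one query at a time, the law of the run changes in total variation by at most $nqS^4/M\le nq\cdot q^{-d}$. This is negligible.

\emph{Step 3: resample the target.} Let $\mathcal Z$ consist of $(j,r,\mathcal I)$, all the sets, and all the undeleted points. The model in Step~2 depends only on $\mathcal Z$. Given $\mathcal Z$, the deleted points are independent and uniform on $\Omega_E$, and $l$ is uniform on $\mathcal I$ and independent of $\D$. Hence
\[
I(x;F\mid\mathcal Z,l)=\E\Big[\frac1{S^2}\sum_{l'\in\mathcal I}I_{\mathcal Z}(x_{j,r,l'};F)\Big]\le\frac{H(F)}{S^2}\le\frac1S,
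\]
where $I_{\mathcal Z}$ denotes mutual information under the conditional law given $\mathcal Z$. By Pinsker's inequality, replacing $x$ by a fresh uniform point of $\Omega_E$ changes the law of $(x,F,\mathcal Z)$ by at most $S^{-1/2}$ in total variation.

\emph{Conclusion.} After Step~3, given $(F,\mathcal Z)$, the decoder and the model together form a randomized strategy in the game that defines $\rho(F,E)$. So, up to negligible terms, the success probability is at most
\[
\E\,\rho(F,E_{j,r})=\E\sum_j\frac{\eta_j}\Gamma\cdot\frac1R\sum_r\rho(F,E_{j,r}).
\]
By (ii), Lemma~\ref{lem:area}, and Eqs.~\eqref{eq:scales} and~\eqref{eq:params}, this is at most
\[
\frac{\kappa}{(1-3\gamma)^2\kappa^\ast}+2\gamma
\]
plus a negligible term. For $\gamma\le\epsilon/20$ and large $C$, the total is at most $\kappa/\kappa^\ast+\epsilon$. Some realization of $\D$ attains this bound. Since $F$ is the best pair for that realization, the bound holds for every pair.
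\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Choose a prime $p$ between $(nq)^{\alpha-1}$ and $2(nq)^{\alpha-1}$. Lift the matrix of Theorem~\ref{thm:upper} to an integer matrix $W_0$ with entries in $\{0,\dots,p-1\}$, and put $W=W_0/p$. Then $\|W\|_F^2\le mn$, and the noise in $pY=W_0x+p\xi$ has standard deviation at most $1/n$. Since $m\le2n$, rounding recovers $W_0x$ except with probability $4ne^{-n^2/8}\le1/n$. Reduce modulo $p$ and apply Theorem~\ref{thm:upper}. The bound on $m$ follows from $\ln p\ge\frac{\alpha-1}\alpha\ln(1/\sigma)$.

Conversely, $\|Wx\|_2^2\le mn^2(q-1)^2$ for every admissible $W$ and every signal $x$. The Gaussian maximum entropy bound gives
\[
\kappa\ln q\le\frac m2\ln\Big(1+\frac{n^2(q-1)^2}{\sigma^2}\Big)\le m\ln\frac{nq}\sigma=\frac{\alpha+1}\alpha\,m\ln\frac1\sigma.
\]
Substituting this into Theorem~\ref{thm:lower} finishes the proof.
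\end{proof}

\end{document}
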